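\documentclass[11pt]{article}
\usepackage[square]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{mdframed}
\usepackage{times}
\usepackage{hyperref}

\newmdenv[linecolor=black,backgroundcolor=gray!10,linewidth=1pt]{mybox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\POk}{\textsc{PO}_k}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\TV}{TV}

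\title{A Square-Root Law for Guessing the Median Treatment Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Median Treatment Effect (MTE) of $n$ individuals with potential outcome vectors $\ba,\bb$ is the median of $\ba-\bb$. Randomized experiments do not identify it. Addanki and Bhandari proposed to approximate it in rank, a scale on which error $1/2$ is trivial. For outcomes in $\{0,\ldots,k-1\}$, they showed that the smallest error an algorithm can \emph{certify} in the worst case is $\frac12-\frac1{2k-1}$. We ask how small the error can be in expectation when no certificate is required. The answer is $\frac12-\frac{\kappa+o(1)}{\sqrt k}$, where $\kappa\approx0.679$ solves $2\kappa\int_0^\kappa e^{t^2}dt=e^{\kappa^2}-\frac12$. It is attained by adding noise to a clipped difference in means. When the outcomes take $k$ arbitrary real values, the square-root law persists and the worst-case constant is exactly $\kappa/\sqrt2$. Both results hold as $k\to\infty$ and $n/k\to\infty$, and no adaptive design improves on them. We also show that the optimal expected error for any given pair of marginals is computed by a linear program of polynomial size. The square-root law is special to the median: at any other fixed quantile, the worst-case improvement over the trivial error is at most exponentially small in $k$.
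\end{abstract}

\section{Introduction}

A treatment can have a positive average effect and still harm most of the people who receive it. This has long motivated the study of the distribution of individual effects~\citep{heckman}, and in particular of its median, the Median Treatment Effect (MTE). An experiment shows only one of the two potential outcomes of each individual. It therefore reveals the two marginal distributions, but not the way they are coupled, and the MTE depends on the coupling.

\citet{ab} asked how well the MTE can nevertheless be approximated. They measure the error of an estimate $\hat m$ by the distance from $1/2$ to its normalized rank among the individual effects. Their algorithms return $\hat m$ together with a \emph{width}, which must bound this error with high probability on every input. For outcomes in $\POk=\{0,\ldots,k-1\}$, they find the best width for each pair of marginals, and show that its worst-case value is $\frac12-\frac1{2k-1}$. Every real number has error at most $1/2$, so the quantity of interest is $1/2$ minus the error. This is the \emph{depth} of $\hat m$ in the sense of \citet{tukey}, capped at $1/2$. In these terms, depth $\frac1{2k-1}$ can always be certified, and in the worst case nothing larger can.

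Certificates of this kind rest on the sharp bounds for the distribution function of a difference with given marginals~\citep{makarov,ruschendorf,fanpark,zhang}. In finite populations, \citet{caughey} give confidence bounds for quantiles of individual effects, and \citet{duli} recently gave bounds that are asymptotically sharp. So the question of what can be certified is well understood. However, the sharp bounds are attained by different couplings at different points~\citep{firpo}. A population is fixed before the algorithm tosses its coins, and it need not be the worst case for many estimates at once. An algorithm might therefore be closer to the median than it can prove.

In this work, we drop the certificate and determine the best expected depth. The general idea that randomization helps under partial identification is known from treatment choice, where the decision is whether to treat and the loss is regret~\citep{manski,yata,olea}. \citet{cuihan} study that decision when welfare is a quantile of the individual effects. We are not aware of an earlier study of the expected rank error of an estimate of the MTE, and the best previous worst-case guarantee that we know for it is the depth $\frac{1}{2k-1}$ above. We address three questions.

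\begin{mybox}
\begin{enumerate}
\item \textbf{Does it help to drop the certificate?} Yes. The worst-case depth rises from $\frac1{2k-1}$ to $\frac{\kappa+o(1)}{\sqrt k}$ in expectation, and the constant $\kappa\approx0.679$ is optimal.
\item \textbf{Does the spacing of the outcomes matter?} It can cost a factor of $\sqrt2$, and no more. An arbitrarily small perturbation of $\POk$ already costs the whole factor.
\item \textbf{What is optimal for given marginals?} The best expected depth is the value of a zero-sum game, which can be solved in polynomial time.
\end{enumerate}
\end{mybox}

\subsection{Technical Overview}

This overview is informal. We pretend that the marginals are known, and write $D=a-b$ for the effect of a random individual.

\subsubsection{Why Does Guessing Help?}

Consider the hard binary instance of \citet{ab}, in which $\Pr[a=1]=2/3$ and $\Pr[b=1]=1/3$. Depending on the coupling, $u=\Pr[D=1]$ can be anything in $[1/3,2/3]$. The estimate $0$ has error $(u-1/2)^+$ and the estimate $1$ has error $(1/2-u)^+$. Either error can be $1/6$, but one of the two is always zero. Tossing a fair coin between the estimates gives expected error at most $1/12$.

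\subsubsection{The Square-Root Law}

Now let both marginals be uniform on $\POk$. Under the coupling $a=(b+j)\bmod k$ with small $j\ge0$, a fraction $1-j/k$ of the individuals have effect $j$. We call them the \emph{bulk}. The others form a \emph{tail} with a very negative effect. The guess $j$ has depth $1/2$, smaller guesses have depth $j/k$, and larger guesses have depth $0$.

Suppose that we guess a random integer of magnitude about $W$. If $j$ is small, we hit it with probability about $1/W$. If $j$ exceeds $W$, the tail gives us depth at least about $W/k$. The two balance at $W\approx\sqrt k$. More precisely, if the guess is $\sqrt k$ times a variable with density $\phi$ and distribution function $\Phi$, and $j=x\sqrt k$, then the expected depth is about
\begin{equation}\label{eq:overview}
\frac1{\sqrt k}\Big(\frac12\phi(x)+x\,\Phi(x)\Big).
\end{equation}
As usual in a zero-sum game, we choose $\Phi$ to make the payoff independent of $x$. The resulting constant is $\kappa$.

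The same tradeoff holds for all marginals, because the mean of $D$ is known and a bulk far from the mean must be offset by a tail. \citet{ab} use the mean in this way to bound the width. We apply it to a clipped effect, which makes the bound tight at every distance from the center.

\subsubsection{Unequally Spaced Outcomes}

If the outcome values are perturbed, the effects in the bulk are no longer tied. We construct couplings whose bulk slides through the sorted list of possible effects, one position at a time. A guess that lands in the bulk then has an essentially uniform rank within it, and its average depth is $1/4$. Replacing $1/2$ by $1/4$ in \eqref{eq:overview} divides the value by $\sqrt2$.

The harder task is to show that no spacing is worse. There can be on the order of $k^2$ distinct effects, and one extreme outcome can dominate the mean. We use the marginals to build a new coordinate $G$ on the set of effects. In this coordinate, the area under the depth curve of any coupling is at least about $\frac1{4k}$. Moreover, a bulk at position $t$ forces a tail of mass at least about $|t|$. These are the two facts behind \eqref{eq:overview}, so we can add the same noise in the coordinate $G$.

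\subsection{Our Contributions}

Let $S\subset\R$ be a set of $k$ outcome values. Let $V_n(S)$ be the largest expected depth that an algorithm, with any adaptive design, can guarantee on all inputs $\ba,\bb\in S^n$ (Definition~\ref{def:V}). The minimax expected rank error is then $\frac12-V_n(S)$. Let $\kappa\approx 0.679$ be the positive solution of
\begin{equation}\label{eq:kappa}
2\kappa\,\Lambda(\kappa)=e^{\kappa^2}-\tfrac12,\qquad\text{where }\Lambda(x)=\int_0^xe^{t^2}\,dt .
\end{equation}
Throughout, constants hidden in $O(\cdot)$ are absolute.

\begin{theorem}[Equally Spaced Outcomes]\label{thm:main-grid}
For all $k,n\ge2$,
\[
\Big|V_n(\POk)-\frac{\kappa}{\sqrt k}\Big|=O\Big(\frac1k+\frac1{\sqrt n}\Big).
\]
\end{theorem}

Thus a population whose size is a large constant times $k$ suffices for depth of order $1/\sqrt k$. Proposition~\ref{prop:small-n} shows that a size of order $k$ is also necessary.

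\begin{theorem}[Arbitrary Outcomes]\label{thm:main-general}
For all $k,n\ge2$ and every set $S$ of $k$ reals,
\[
V_n(S)\ge\frac{\kappa}{\sqrt{2k}}-O\Big(\frac1{k^{3/5}}+\frac1{\sqrt n}\Big).
\]
Conversely, let $S_\zeta=\{i+\zeta i^2: i\in\POk\}$ with $0<\zeta\le k^{-2}$. Then $V_n(S_\zeta)\le\kappa/\sqrt{2k}+O(1/k+1/\sqrt n)$.
\end{theorem}

The upper bounds in these two theorems follow from Theorems~\ref{thm:rfdt} and~\ref{thm:hard}. The lower bounds are Theorems~\ref{thm:alg-grid} and~\ref{thm:alg-general}. Those results assume that $k$ exceeds an absolute constant, and smaller $k$ are absorbed by the error terms. Our last main result concerns individual pairs of marginals; see Theorems~\ref{thm:rfdt} and~\ref{thm:lp}.

\begin{theorem}[Optimal Guessing for Given Marginals (Informal)]
For marginals $\eta_a,\eta_b$, there is a number $v(\eta_a,\eta_b)$, computable by a linear program of size polynomial in $k$, with the following properties. Every algorithm has expected depth at most $v(\eta_a,\eta_b)+O(1/\sqrt n)$ on populations drawn from some coupling of $\eta_a,\eta_b$. A single algorithm, which is not told the marginals, has expected depth at least $v(\eta_a,\eta_b)-O(\sqrt{k/n})$ on every population with these marginals.
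\end{theorem}

Our guarantees are in expectation over the algorithm's coins. By the lower bound of \citet{ab}, the improved depths cannot be guaranteed with probability close to one.

\section{Preliminaries and Problem Formulation}

Fix a known set $S$ of $k\ge 2$ reals, and let $\cE=\{x-y:x,y\in S\}$ be the set of possible effects. For a distribution $\eta$ on $S\times S$, we write $(a,b)$ for a sample from $\eta$, $D=a-b$ for its effect, and $\eta_a,\eta_b$ for the marginals. The set of all couplings of $\eta_a$ and $\eta_b$ is $\cJ(\eta_a,\eta_b)$. We abbreviate $\sum_{x\le z}\eta_a(x)$ to $\eta_a(\le z)$, and similarly for strict inequalities. Total variation distance is denoted by $\TV$, and $x^+=\max\{x,0\}$.

An input consists of arbitrary vectors $\ba,\bb\in S^n$. Individual $i$ responds with $a_i$ under treatment and with $b_i$ under control, regardless of how the others are assigned. We write $\eta^{\ba,\bb}$ for the distribution of $(a_i,b_i)$ when $i$ is uniform.

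\begin{definition}[Depth]
For $r\in\R$, let
\[
\dep(r,\eta)=\min\Big\{\Pr_\eta[D\le r],\ \Pr_\eta[D\ge r],\ \tfrac12\Big\}.
\]
The \emph{rank error} of $r$ is $\frac12-\dep(r,\eta)$. A \emph{median} of $\eta$ is a point of $\cE$ with depth $\frac12$.
\end{definition}

A median always exists. The rank error is the distance from $1/2$ to the interval $[\Pr[D<r],\Pr[D\le r]]$. For $\eta=\eta^{\ba,\bb}$, it is therefore the least $\epsilon$ for which $r$ lies in the quantile band $(\ba-\bb)_{0.5-\epsilon}^{0.5+\epsilon}$ of \citet{ab}. We collect four elementary facts. The last is the coupling step in their Theorem~4.1.\footnote{Statement numbers refer to the arXiv version of \citet{ab}.}

\begin{proposition}\label{prop:basic}
Let $\eta$ be a distribution on $S\times S$.
\begin{enumerate}
\item[(a)] If $M$ is a median, then $\dep(r,\eta)$ equals $\Pr[D\le r]$ for $r<M$, and $\Pr[D\ge r]$ for $r>M$.
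\item[(b)] For every $r\in\R$ there is $r'\in\cE$, not depending on $\eta$, with $\dep(r',\eta)\ge\dep(r,\eta)$.
\item[(c)] $\E_\eta[\dep(D,\eta)]\ge1/4$.
\item[(d)] For any distributions $\rho_a,\rho_b$ on $S$, some $\rho\in\cJ(\rho_a,\rho_b)$ has $\TV(\rho,\eta)\le\TV(\rho_a,\eta_a)+\TV(\rho_b,\eta_b)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) If $r<M$, then $\Pr[D\le r]\le\Pr[D<M]\le\frac12\le\Pr[D\ge r]$. The other case is symmetric.

(b) Take the largest $r'\in\cE$ with $r'\le r$. If there is none, then $r$ has depth zero and any $r'$ works.

(c) Let $Q$ be the quantile function of $D$. Then $\dep(Q(u),\eta)\ge\min\{u,1-u\}$. Integrate over $u\in(0,1)$.

(d) Draw $(a,b)\sim\eta$. Pass from $a$ to $a'\sim\rho_a$ and from $b$ to $b'\sim\rho_b$ through maximal couplings, and let $\rho$ be the distribution of $(a',b')$.
\end{proof}

We also note that $\kappa$ is well defined. The function $2x\Lambda(x)-e^{x^2}+1$ vanishes at $0$ and has derivative $2\Lambda(x)\ge2x$ for $x\geq 0$. So it takes the value $1/2$ at exactly one positive point $\kappa$, and $\kappa^2\le1/2$.

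\subsection{Algorithms and Their Expected Depth}

We use the randomized feasible decision trees (RFDTs) of \citet{ab}, with the width removed from the output. A feasible decision tree runs for $n$ steps. At each step it chooses, based on the responses so far, an individual who has not been assigned and a group for that individual. It then observes the response. At the end it outputs an estimate $\hat m$. By Proposition~\ref{prop:basic}(b), we may assume that $\hat m\in\cE$. An RFDT is a probability distribution over such trees.

\begin{definition}[Minimax Depth]\label{def:V}
With the expectation taken over the coins of the RFDT $R_n$, let
\[
V_n(S)=\max_{R_n}\ \min_{\ba,\bb\in S^n}\ \E\big[\dep(R_n(\ba,\bb),\eta^{\ba,\bb})\big].
\]
\end{definition}

If the individuals are drawn independently from $\eta$, the probability of each path in a tree is a product of marginal probabilities. This gives the following lemma.

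\begin{lemma}[{\citealp[Lemma 3.1]{ab}}]\label{lem:ab}
If $(\ba,\bb)\sim\eta^{\otimes n}$, the distribution of the output of an RFDT depends on $\eta$ only through $\eta_a$ and $\eta_b$.
\end{lemma}

We use two classical facts about sampling. First, the empirical distribution function $F_N$ of $N$ independent draws from $F$ satisfies $\Pr[\sup|F_N-F|>s]\le2e^{-2Ns^2}$ \citep{massart}. Integrating gives
\begin{equation}\label{eq:dkw}
\E\sup|F_N-F|\le\sqrt{2/N}.
\end{equation}
Second, a convex function of the sum of a sample from a finite list of vectors has no larger expectation without replacement than with replacement (\citealp[Theorem 4]{hoeffding}; \citealp[Proposition A.1.9]{vdvw}).

All of our algorithms treat a uniformly random set of $\lfloor n/2\rfloor$ individuals and assign the rest to control. Let $\rho_a,\rho_b$ be the empirical distributions of the responses in the two groups. With $\eta=\eta^{\ba,\bb}$, define the sampling errors
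\begin{align*}
\beta&=\sup_z|\rho_a(\le z)-\eta_a(\le z)|+\sup_z|\rho_b(\le z)-\eta_b(\le z)|,\\
\tau&=\TV(\rho_a,\eta_a)+\TV(\rho_b,\eta_b).
\end{align*}
For $N$ draws with replacement, $\E\TV(\rho_a,\eta_a)\le\sum_x\sqrt{\eta_a(x)/N}\le\sqrt{k/N}$. Each of the four terms above is convex in the empirical distribution, so the two facts give
\begin{equation}\label{eq:sampling}
\E\beta=O(1/\sqrt n),\qquad \E\tau=O(\sqrt{k/n}).
\end{equation}

\section{The Guessing Game \& Its Value}

By Lemma~\ref{lem:ab}, an algorithm in effect commits to a distribution of guesses, after which an adversary may choose the coupling. This suggests the following definition.

\begin{definition}[Value of a Pair of Marginals]
With $\sigma$ ranging over the distributions on $\cE$, let
\[
v(\eta_a,\eta_b)=\max_\sigma\ \min_{\eta\in\cJ(\eta_a,\eta_b)}\ \E_{r\sim\sigma}[\dep(r,\eta)].
\]
\end{definition}

If $\sigma$ is restricted to point masses, this quantity becomes $\frac12-\epsilon^*(\eta_a,\eta_b)$, where $\epsilon^*$ is the minimum median width of \citet{ab}.

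\begin{theorem}[Upper Bound on the Depth of any RFDT]\label{thm:rfdt}
For every RFDT $R_n$ and all marginals $\eta_a,\eta_b$, there is $\eta\in\cJ(\eta_a,\eta_b)$ such that, for $(\ba,\bb)\sim\eta^{\otimes n}$,
\[
\E\big[\dep(R_n(\ba,\bb),\eta^{\ba,\bb})\big]\le v(\eta_a,\eta_b)+\sqrt{2/n}.
\]
In particular, $V_n(S)\le v(\eta_a,\eta_b)+\sqrt{2/n}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:ab}, the output has the same distribution $\sigma$ for all $\eta\in\cJ(\eta_a,\eta_b)$. Choose $\eta$ with $\E_{r\sim\sigma}[\dep(r,\eta)]\le v(\eta_a,\eta_b)$. Applying \eqref{eq:dkw} to the effects gives $\E\sup_r|\dep(r,\eta^{\ba,\bb})-\dep(r,\eta)|\le\sqrt{2/n}$, and the claim follows.
\end{proof}

For binary outcomes the game can be solved by hand. The worst-case error below should be compared with the certified width $1/6$.

\begin{proposition}[Binary Outcomes]
For $S=\{0,1\}$, the maximum of $\frac12-v(\eta_a,\eta_b)$ over all marginals is $\frac32-\sqrt2\approx0.086$.
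\end{proposition}
\begin{proof}
By symmetry assume $\mu=\E D\ge0$. Then $u=\Pr[D=1]$ lies in $[\mu,\frac{1+\mu}2]$, and the guesses $0$ and $1$ have errors $(u-\frac12)^+$ and $(\frac12-u)^+$. If $\mu\ge\frac12$, the guess $1$ has no error. Otherwise, guess $1$ with probability $\frac\mu{1-\mu}$ and $0$ with the remaining probability. The expected error is at most
\[
f(\mu)=\frac{\mu(\frac12-\mu)}{1-\mu}=\frac32-(1-\mu)-\frac1{2(1-\mu)}\le\frac32-\sqrt2,
\]
with equality in the last step at $\mu=1-1/\sqrt2$. For this $\mu$, take $\eta_a(1)=\frac{1+\mu}2$ and $\eta_b(1)=\frac{1-\mu}2$. Both endpoints for $u$ are then feasible. Let the adversary choose $u=\mu$ with probability $\frac\mu{1-\mu}$, and $u=\frac{1+\mu}2$ otherwise. The guesses $0$ and $1$ both have expected error $f(\mu)$, and the guess $-1$ is never better than $0$.
\end{proof}

\subsection{Bounds on the Value}

Let $\upsilon_S$ be the uniform distribution on $S$. Both of our hard instances have uniform marginals and consist of a family of couplings indexed by the position $t$ of the bulk. A guess at position $u$ earns $w(u-t)$ for landing in the bulk, and about $t/k$ for landing between the bulk and the tail. The next lemma shows that only the area under $w$ matters.

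\begin{lemma}\label{lem:prior}
Let $A\in\{\frac14,\frac12\}$, and let $w\ge0$ vanish outside $[-\frac12,\frac12]$ and have integral $A$. Let $\eta^t\in\cJ(\upsilon_S,\upsilon_S)$, for $0\le t\le\sqrt k$, be piecewise constant in $t$. Suppose that for each $r\in\cE$ with $r\ge0$ there is $u\in\R$ such that, for all $t$,
\begin{equation}\label{eq:family}
\dep(r,\eta^t)\le w(u-t)+\frac tk\one\{t\ge u\}+\frac4k,\qquad \dep(-r,\eta^t)\le\frac{t+2}k .
\end{equation}
Then $v(\upsilon_S,\upsilon_S)\le\kappa\sqrt{2A/k}+O(1/k)$.
\end{lemma}
\begin{proof}
Put $H=\sqrt{2Ak}$, so that $A/H=H/(2k)$. Let $X$ have density $\psi(x)=e^{x^2}/\Lambda(\kappa)$ on $[0,\kappa]$. The adversary takes $\eta^t$ with $t=HX$, and swaps $a$ and $b$ with probability $1/2$. The swap preserves the marginals and negates $D$. So for $r\ge0$, each of the guesses $r$ and $-r$ has expected depth
\[
\tfrac12\E\big[\dep(r,\eta^t)+\dep(-r,\eta^t)\big].
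\]
It suffices to bound this for each such $r$. Let $u$ be as in \eqref{eq:family}, and let $x$ be the point of $[0,\kappa]$ nearest to $u/H$. If $w(u-HX)\ne0$, then $|X-x|\le\frac1{2H}$. Since $\psi$ is Lipschitz on $[0,\kappa]$,
\[
\E[w(u-t)]\le\frac AH\big(\psi(x)+O(1/H)\big)=\frac Hk\cdot\frac{\psi(x)}2+O(1/k).
\]
By \eqref{eq:family}, the expected depth is therefore at most
\[
\frac H{2k}\left(\frac{\psi(x)}2+\int_x^\kappa s\psi(s)\,ds+\int_0^\kappa s\psi(s)\,ds\right)+O(1/k).
\]
By \eqref{eq:kappa}, the expression in parentheses equals
\[
\frac{e^{x^2}+(e^{\kappa^2}-e^{x^2})+(e^{\kappa^2}-1)}{2\Lambda(\kappa)}=2\kappa .
\]
The bound is thus $\kappa H/k+O(1/k)$, as claimed.
\end{proof}

For $\POk$ we use cyclic shifts; the shift by one appears, with different marginals, in \citet[Theorem 3.4]{ab}. For $S_\zeta$ we interpolate between consecutive shifts, changing one pair at a time.

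\begin{theorem}[Hard Marginals]\label{thm:hard}
Let $k\ge9$.
\begin{enumerate}
\item[(i)] If $S=\POk$, then $v(\upsilon_S,\upsilon_S)\le\kappa/\sqrt k+O(1/k)$.
\item[(ii)] If $S=S_\zeta$ with $0<\zeta\le k^{-2}$, then $v(\upsilon_S,\upsilon_S)\le\kappa/\sqrt{2k}+O(1/k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $j=1+\lfloor t\rfloor$, and let $\eta^t$ be the coupling $a=(b+j)\bmod k$. Then $D=j$ with probability $1-j/k$, and $D<0$ otherwise. A guess has depth $0$ if it exceeds $j$, at most $1/2$ if it equals $j$, and at most $(t+1)/k$ if it is less than $j$. For an integer $r\ge0$, put $u=r-\frac12$. Then $r=j$ implies $|u-t|\le\frac12$, and $r<j$ implies $t\ge u$. So \eqref{eq:family} holds with $w=\frac12\one_{[-1/2,1/2]}$, and Lemma~\ref{lem:prior} applies with $A=\frac12$.

(ii) Write $s_i=i+\zeta i^2$. For $i>j$ we have
\[
s_i-s_j=(i-j)+\zeta(i-j)(i+j).
\]
The last term lies in $(0,1)$, and it increases with $i$ when $i-j$ is fixed. Hence the positive effects are distinct, and they are ordered by their \emph{labels} $N(i,j)=k(i-j)+i$.

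Given $t$, let $T=k+\lfloor kt\rfloor$ and write $T=kd+i_0$ with $0\le i_0<k$. Then $1\le d\le t+1$, and so $2d<k$. Pair the treatment index $i$ with the control index $i-d$ if $i\ge i_0$, and with $i-d-1$ if $i<i_0$, whenever that index is nonnegative. Call these the \emph{main} pairs. They use distinct control indices, and their labels are distinct integers in $[T,T+k)$.

Every unpaired treatment index is at most $d$. Every unpaired control index is at least $k-d$, with the possible exception of $i_0-d-1$. Match the unpaired indices arbitrarily. This adds at most $d+1\le t+2$ pairs, of which all but at most one have a negative effect. Let $\eta^t$ be uniform on the $k$ resulting pairs $(s_i,s_j)$.

Any guess that is at most $0$ has depth at most $\Pr[D\le0]\le(t+2)/k$. This gives the second inequality of \eqref{eq:family}, and also the first for $r=0$, with $u=0$. If $r>0$ has label $N$, put $u=N/k-\frac32$, so that
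\[
k(\tfrac12+u-t)\le N-T\le k(\tfrac12+u-t)+1.
\]
Counting the main pairs and the added pairs separately, we get
\begin{align*}
\Pr[D\le r]&\le\frac{(N-T+1)^++t+2}k\le(\tfrac12+u-t)^++\frac{t+4}k,\\
\Pr[D\ge r]&\le\frac{(T+k-N)^++1}k\le(\tfrac12-u+t)^++\frac1k.
\end{align*}
Use the first bound when $t\ge u$ and the second when $t<u$. This gives \eqref{eq:family} with $w(z)=(\frac12-|z|)^+$, and Lemma~\ref{lem:prior} applies with $A=\frac14$.
\end{proof}

\subsection{Small Populations and Other Quantiles}

We now record two limits on the scope of the square-root law. First, it needs a population of size $\Omega(k)$, because otherwise even a constant effect is too hard to hit.

\begin{proposition}\label{prop:small-n}
$V_n(\POk)=O(\sqrt n/k)$.
\end{proposition}
\begin{proof}
Let $L=\lfloor k/2\rfloor$. Draw the control values independently from $g(y)=\frac2{L+1}\sin^2\frac{\pi y}{L+1}$, supported on $1\le y\le L$. Set $a_i=b_i+j$ for all $i$, where $j\in\{0,\ldots,L-1\}$. The output has depth $\frac12$ if $\hat m=j$, and depth $0$ otherwise.

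Let $P_j$ be the distribution of the output. By Lemma~\ref{lem:ab}, it is unchanged if $a$ and $b$ are drawn independently from their marginals. The Hellinger affinity between $g$ and its unit shift is $\sum_y\sqrt{g(y)g(y+1)}=\cos\frac\pi{L+1}$. Affinity is multiplicative over independent coordinates, so
\[
\TV(P_{j-1},P_j)\le\Big(1-\cos^{2n}\frac\pi{L+1}\Big)^{1/2}\le\frac{\pi\sqrt n}{L+1}.
\]
For $j\ge1$, we have $P_j[\hat m=j]\le P_j[\hat m\le j]-P_{j-1}[\hat m\le j-1]+\TV(P_{j-1},P_j)$. Summing gives $\sum_jP_j[\hat m=j]\le1+\pi\sqrt n$. For some $j$, the expected depth is therefore at most $(1+\pi\sqrt n)/(2L)$.
\end{proof}

Second, the law holds only at the median. By symmetry, consider a quantile $q<1/2$, and measure error by the distance from $q$ to $[\Pr[D<r],\Pr[D\le r]]$. A guess below all effects has error $q$. The improvement of $r$ over this trivial guess is
\[
\gain_q(r,\eta)=\min\big\{\Pr[D\le r],\ 2q-\Pr[D<r],\ q\big\}.
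\]
At $q=1/2$ this formula gives the depth. For $q<1/2$ it can be negative, so a guess that overshoots the bulk is penalized.

\begin{proposition}\label{prop:quantile}
Let $0<q<1/2$, $S=\POk$ and $J=\lfloor(\frac12-q)k\rfloor$. For every distribution $\sigma$ on $\R$, there is $\eta\in\cJ(\upsilon_S,\upsilon_S)$ with $\E_{r\sim\sigma}[\gain_q(r,\eta)]\le q(2q)^J$.
\end{proposition}
\begin{proof}
For $0\le j\le J$, consider the coupling $a=(b-j)\bmod k$. Its smallest effect is $-j$, which has probability $1-j/k\ge\frac12+q$. The gain of $r$ is thus $0$ if $r<-j$, is $q$ if $r=-j$, and is at most $-(\frac12-q)$ if $r>-j$. Give this coupling weight $\lambda^{J-j}$, where $\lambda=\frac1{2q}$. For $0\le i\le J$, the guess $r=i-J$ has total weighted gain at most
\[
q\lambda^i-(\tfrac12-q)\sum_{l=0}^{i-1}\lambda^l=q.
\]
Every other guess has total weighted gain at most $0$. The weights sum to at least $\lambda^J$, and averaging proves the claim.
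\end{proof}

\section{Algorithms}

Sections~\ref{sec:grid} and~\ref{sec:general} give explicit estimators that match the two parts of Theorem~\ref{thm:hard}. Section~\ref{sec:lp} solves the game for given marginals. The two explicit estimators share a noise distribution, which makes \eqref{eq:overview} constant on its support. Define
\[
\Phi(x)=e^{-x^2}\big(\tfrac12+2\kappa\Lambda(x)\big)\quad\text{for }0\le x\le\kappa,
\]
and extend it by $\Phi(x)=1$ for $x>\kappa$ and by $\Phi(-x)=1-\Phi(x)$.

\begin{lemma}[The Noise]\label{lem:noise}
$\Phi$ is a distribution function. Its density $\phi$ is even, vanishes outside $[-\kappa,\kappa]$, is at most $2\kappa$, and is $4$-Lipschitz on $\R$. For all $x\in\R$,
\begin{equation}\label{eq:identity}
\tfrac12\phi(x)+\min\{|x|,\kappa\}\,\Phi(|x|)=\kappa .
\end{equation}
\end{lemma}
\begin{proof}
We have $\Phi(0)=\frac12$, and $\Phi(\kappa)=1$ by \eqref{eq:kappa}. On $[0,\kappa]$, differentiation gives $\phi(x)=2\kappa-2x\Phi(x)$. This yields \eqref{eq:identity}, as well as $\phi\le2\kappa$ and $\phi(\kappa)=0$. On the same interval, $(e^{x^2}\phi(x))'=-2e^{x^2}\Phi(x)<0$. Since $\phi(\kappa)=0$, it follows that $\phi\ge0$, and hence $\Phi\le1$. Finally, $|\phi'|=2\Phi+2x\phi\le2+4\kappa^2\le4$ on $[0,\kappa]$.
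\end{proof}

\subsection{Equally Spaced Outcomes}\label{sec:grid}

Algorithm~\ref{alg:grid} shifts the control responses until their mean matches the treatment mean, and adds noise to the shift. The shifted responses are clipped just outside the range of the outcomes. Clipping leaves the effects near the shift unchanged. It also keeps every centered effect within about $k$ of zero, which is what the sharp constant requires.

\begin{algorithm}[!h]
\caption{\textsc{Noisy-Mean}}\label{alg:grid}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Empirical distributions $\rho_a,\rho_b$ on $\POk$, with $k\ge9$.
\STATE Let $W=\lceil\kappa\sqrt k\rceil$, and let $\clip(z)$ be the point of $[-W,k-1+W]$ nearest to $z$.
\STATE Find the smallest integer $m\in[-(k-1),k-1]$ with $\E_{y\sim\rho_b}[\clip(y+m)]\ge\E_{x\sim\rho_a}[x]$.
\STATE Draw $j\in\{-W,\ldots,W\}$ with probability
\[
\sigma(j)=\frac1k+\Big(1-\frac{2W+1}k\Big)\left(\Phi\Big(\frac{j+1/2}{\sqrt k}\Big)-\Phi\Big(\frac{j-1/2}{\sqrt k}\Big)\right).
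\]
\STATE \textbf{return} $\hat m=m+j$.
\end{algorithmic}
\end{algorithm}

Since $2W+1\le\sqrt{2k}+3\le k$, the numbers $\sigma(j)$ form a distribution, and each is at least $1/k$. We set $\sigma(j)=0$ for $|j|>W$. Binary search finds $m$ in time $O(k\log k)$.

\begin{theorem}\label{thm:alg-grid}
Let $k\ge9$. On every input $\ba,\bb\in\POk^n$, the output of \textsc{Noisy-Mean} has expected depth at least $\kappa/\sqrt k-O(1/k+1/\sqrt n)$.
\end{theorem}
\begin{proof}
Condition on the assignment, which fixes $m$ and $\beta$. For $(a,b)\sim\eta=\eta^{\ba,\bb}$, let
\[
D'=D-m,\qquad Z=a-\clip(b+m).
\]
The interval $[a-W,a+W]$ lies inside the clipping range. Hence $Z=D'$ if $|D'|\le W$, while $Z\ge W$ if $D'>W$ and $Z\le-W$ if $D'<-W$. In all cases $|Z|\le k+W$.

The function $s\mapsto\E_{\rho_a}[x]-\E_{\rho_b}[\clip(y+s)]$ is nonincreasing and $1$-Lipschitz. It is nonnegative at $-(k-1)$ and nonpositive at $k-1$. So $m$ exists, and the function has absolute value at most $1$ at $m$. By summation by parts, replacing $\rho_a,\rho_b$ with $\eta_a,\eta_b$ changes it by at most $k\beta$. Therefore
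\begin{equation}\label{eq:meanZ}
|\E Z|\le1+k\beta .
\end{equation}

Let $m+M$ be a median of $\eta$. The properties above are preserved when $(D',Z)$ is negated, and $\sigma$ is even, so we may assume that $M\ge0$. Put $M'=\min\{M,W\}$ and $P=\sum_{j<M'}\sigma(j)$. By Proposition~\ref{prop:basic}(a),
\begin{equation}\label{eq:grid-depth}
\E_j[\dep(m+j,\eta)]\ge\frac{\sigma(M)}2+\sum_{j<M'}\sigma(j)\Pr[D'\le j]=\frac{\sigma(M)}2+\E\Big[\sum_{D'\le j<M'}\sigma(j)\Big].
\end{equation}
We claim that, for every $(a,b)$,
\begin{equation}\label{eq:pointwise}
\sum_{D'\le j<M'}\sigma(j)\ge\frac{P\,(M'-Z)}{k+2W}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $D'\ge M'$, then $Z\ge M'$, and the right side is at most $0$.
\item If $-W\le D'<M'$, then $Z=D'$, and the left side is at least $(M'-Z)/k$.
\item If $D'<-W$, then the left side equals $P$, and $M'-Z\le k+2W$.
\end{itemize}
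Combining \eqref{eq:meanZ}, \eqref{eq:grid-depth} and \eqref{eq:pointwise}, the expected depth is at least
\[
\frac{\sigma(M)}2+\frac{PM'}{k+2W}-\frac1k-\beta .
\]
Let $x=M/\sqrt k$, and note that $\Phi(M'/\sqrt k)=\Phi(x)$. By Lemma~\ref{lem:noise} and $W=O(\sqrt k)$,
\[
\sigma(M)\ge\frac{\phi(x)}{\sqrt k}-O(1/k),\qquad P\ge\Phi(x)-O(1/\sqrt k),\qquad M'\ge\sqrt k\min\{x,\kappa\}.
\]
By \eqref{eq:identity}, the expected depth is thus at least $\kappa/\sqrt k-O(1/k)-\beta$. Averaging over the assignment and using \eqref{eq:sampling} completes the proof.
\end{proof}

\subsection{Arbitrary Outcomes}\label{sec:general}

Algorithm~\ref{alg:general} returns a quantile of the weighted pairwise differences between treatment and control responses, at a randomly perturbed level. It can be viewed as a weighted and randomized relative of the estimator of \citet{hl}. Each control value gets weight $1/k$, except that very rare values get less. The output is confined between two \emph{guards} $r_-$ and $r_+$, which are Makarov bounds for extreme quantiles of the effect. With a small probability, the algorithm returns one of the guards itself.

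\begin{algorithm}[!h]
\caption{\textsc{Noisy-Rank}}\label{alg:general}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Empirical distributions $\rho_a,\rho_b$ on a set $S$ of $k\ge2^{10}$ reals.
\STATE Let $\alpha=k^{-1/10}$ and $h=1/\sqrt{2k}$. For $y\in S$, let $\omega(y)=\min\{1/k,\ \rho_b(y)/\alpha\}$.
\STATE With $x,y$ ranging over $S$, compute the guards
\begin{align*}
r_-&=\max\{x-y:\ \rho_b(\le y)-\rho_a(<x)\ge\alpha^4\},\\
r_+&=\min\{x-y:\ \rho_a(\le x)-\rho_b(<y)\ge\alpha^4\}.
\end{align*}
\STATE Let $G(r)=\sum_{y\in S}\omega(y)\big(\rho_a(\{x:x-y\le r\})-\rho_b(\le y)\big)$.
\STATE Let $R(t)$ be the smallest $r\in\cE\cap[r_-,r_+]$ with $G(r)\ge t$, or $r_+$ if there is none.
\STATE With probability $\alpha$ each, \textbf{return} $r_-$ or $r_+$.
\STATE Otherwise, draw $\xi\sim\Phi$ and \textbf{return} $R(h\xi)$.
\end{algorithmic}
\end{algorithm}

The two sets in Line 3 are nonempty, as one sees by taking $x$ and $y$ at opposite ends of $S$. The weights sum to at most $1$. The function $G$ is a nondecreasing, right-continuous step function, whose jump at $r$ is $\sum_{x-y=r}\rho_a(x)\omega(y)$. Sorting the differences implements the algorithm in time $O(k^2\log k)$.

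The analysis runs as follows. If a guard is deep, we are done. Otherwise almost all effects lie between the guards. We then prove the two facts from the overview: the bulk has area about $\frac1{4k}$ or more in the coordinate $G$, and its distance from zero is paid for by a tail. Identity \eqref{eq:identity} adds up the two contributions.

\begin{theorem}\label{thm:alg-general}
Let $S$ be any set of $k\ge2^{10}$ reals. On every input $\ba,\bb\in S^n$, the output of \textsc{Noisy-Rank} has expected depth at least $\kappa/\sqrt{2k}-O(k^{-3/5}+n^{-1/2})$.
\end{theorem}
\begin{proof}
Condition on the assignment, and let $(a,b)\sim\eta=\eta^{\ba,\bb}$. Note that $\alpha\le\frac12$ and $\alpha^5=k^{-1/2}\ge h$. We show that the conditional expected depth is at least
\begin{equation}\label{eq:goal}
\kappa h-O(\alpha^6+\beta+h\tau).
\end{equation}
The theorem then follows from \eqref{eq:sampling}.

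\medskip\noindent\emph{Step 1: The guards.}
If $(x,y)$ attains the maximum that defines $r_-$, then
\[
\Pr[D\ge r_-]\ge\Pr[a\ge x,\ b\le y]\ge\eta_b(\le y)-\eta_a(<x)\ge\alpha^4-\beta .
\]
Likewise, $\Pr[D\le r_+]\ge\alpha^4-\beta$. If either guard has depth at least $\alpha^4-\beta$, then Line 6 contributes at least $\alpha^5-\beta$, and \eqref{eq:goal} holds. We may therefore assume that
\[
p_-:=\Pr[D\le r_-]<\alpha^4,\qquad p_+:=\Pr[D\ge r_+]<\alpha^4 .
\]

For $x\in S$, let $Y_x=\{y\in S:r_-<x-y<r_+\}$. Suppose that $Y_x$ is nonempty, with smallest element $y_1$ and largest element $y_2$. Since $x-y_2>r_-$ and $x-y_1<r_+$, the definitions of the guards give
\[
\rho_b(\le y_2)-\rho_a(<x)<\alpha^4,\qquad\rho_a(\le x)-\rho_b(<y_1)<\alpha^4 .
\]
Adding these yields $\rho_b(Y_x)\le2\alpha^4$. As $\omega\le\rho_b/\alpha$, we obtain
\begin{equation}\label{eq:window}
\omega(Y_x)\le2\alpha^3\qquad\text{for all }x\in S .
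\end{equation}

\medskip\noindent\emph{Step 2: The bulk.}
Define
\[
r_1=\min\{r:\Pr[D\le r]\ge\alpha^3\},\qquad r_2=\max\{r:\Pr[D\ge r]\ge\alpha^3\}.
\]
These points lie in $\cE$, and $r_-<r_1\le r_2<r_+$. Both $\Pr[D<r_1]$ and $\Pr[D>r_2]$ are less than $\alpha^3$. Let $t_1$ be the left limit of $G$ at $r_1$, let $t_2=G(r_2)$, and write $d(t)=\dep(R(t),\eta)$. By the definition of $R$:
\begin{itemize}
\item if $t\le t_1$, then $r_-\le R(t)<r_1$, and so $d(t)\ge p_-$;
\item if $t_1<t\le t_2$, then $r_1\le R(t)\le r_2$, and so $d(t)\ge\alpha^3$;
\item if $t>t_2$, then $r_2<R(t)\le r_+$, and so $d(t)\ge p_+$.
\end{itemize}

We next bound the area under $d$ on the middle interval. Let $g(r)=\dep(r,\eta)\one\{r_1\le r\le r_2\}$. Points outside $[r_1,r_2]$ have depth less than $\alpha^3$, so Proposition~\ref{prop:basic}(c) gives $\E_\eta[g(D)]\ge\frac14-\alpha^3$. For $r\in\cE\cap[r_1,r_2]$, the length of $\{t:R(t)=r\}$ is the jump of $G$ at $r$. Hence
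\[
\int_{t_1}^{t_2}d(t)\,dt=\sum_{x,y}\rho_a(x)\,\omega(y)\,g(x-y).
\]
By Proposition~\ref{prop:basic}(d), choose $\rho\in\cJ(\rho_a,\rho_b)$ with $\TV(\rho,\eta)\le\tau$. If $\rho_b(y)\ge\alpha/k$, then $\omega(y)=1/k$, and so $\rho_a(x)\omega(y)\ge\rho(x,y)/k$. The remaining values of $y$ have total $\rho_b$-mass at most $\alpha$. Since $0\le g\le1$,
\begin{equation}\label{eq:area}
\int_{t_1}^{t_2}d(t)\,dt\ge\frac1k\big(\E_\rho[g(D)]-\alpha\big)\ge\frac1k\Big(\frac14-2\alpha-\tau\Big).
\end{equation}

\medskip\noindent\emph{Step 3: The tails.}
Replace the empirical marginals in $t_1$ by the true ones, at a cost of at most $\beta$. Since $b>y$ is equivalent to $D<a-y$, we get
\begin{align*}
t_1&\le\beta+\sum_y\omega(y)\big(\Pr[a-y<r_1]-\Pr[b\le y]\big)\\
&\le\beta+\sum_y\omega(y)\Pr[a-y<r_1,\ b>y]
=\beta+\E\big[\omega(\{y:D<a-y<r_1\})\big].
\end{align*}
If $D\le r_-$, the set in the last expectation has weight at most $1$. If $r_-<D<r_1$, which has probability less than $\alpha^3$, the set is contained in $Y_a$. If $D\ge r_1$, it is empty. By \eqref{eq:window}, we conclude that $t_1\le\beta+p_-+2\alpha^6$.

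On the other side,
\[
-t_2\le\beta+\sum_y\omega(y)\Pr[b\le y,\ a-y>r_2]=\beta+\E\big[\omega(\{y:r_2<a-y\le D\})\big].
\]
Splitting into the cases $D\ge r_+$, $r_2<D<r_+$ and $D\le r_2$ gives $-t_2\le\beta+p_++2\alpha^6$. As $p_-$ and $p_+$ are nonnegative,
\begin{equation}\label{eq:tails}
p_-\ge t_1^+-\beta-2\alpha^6,\qquad p_+\ge(-t_2)^+-\beta-2\alpha^6 .
\end{equation}

\medskip\noindent\emph{Step 4: Adding the contributions.}
Line 7 is reached with probability $1-2\alpha$, and $\alpha h\le\alpha^6$. So it suffices to prove the bound \eqref{eq:goal} for $\E[d(h\xi)]$. Let $z_1=t_1/h$ and $z_2=t_2/h$. If $\Phi(z_2)-\Phi(z_1)\ge\alpha^2$, then $\E[d(h\xi)]\ge\alpha^2\cdot\alpha^3\ge\kappa h$, and we are done. Assume from now on that $\Phi(z_2)-\Phi(z_1)<\alpha^2$.

Let $z_0$ be the point of $[z_1,z_2]$ nearest to $0$. Let $\phi_*$ be the minimum of $\phi$ on $[z_1,z_2]$, and put $\delta=\phi(z_0)-\phi_*$. Since $\phi$ is $4$-Lipschitz, the interval extends at least $\delta/4$ to one side of $z_0$, and $\phi\ge\delta-4s$ at distance $s$ from $z_0$. Hence $\delta^2/8\le\Phi(z_2)-\Phi(z_1)<\alpha^2$, and so $\phi_*\ge\phi(z_0)-3\alpha$.

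The three cases in Step 2 give
\[
\E[d(h\xi)]\ge\frac{\phi_*}h\int_{t_1}^{t_2}d(t)\,dt+p_-\Phi(z_1)+p_+\Phi(-z_2).
\]
Now substitute \eqref{eq:area} and \eqref{eq:tails}. We have $\frac1{4kh}=\frac h2$, and $z_1^+\Phi(z_1)+(-z_2)^+\Phi(-z_2)=|z_0|\Phi(|z_0|)$. Therefore
\[
\E[d(h\xi)]\ge h\Big(\frac12\phi(z_0)+|z_0|\Phi(|z_0|)\Big)-O(\alpha^6+\beta+h\tau).
\]
By \eqref{eq:identity}, the expression multiplying $h$ is at least $\kappa$. This proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
The algorithm and its analysis use only that $x-y$ is strictly increasing in $x$ and strictly decreasing in $y$. Theorem~\ref{thm:alg-general} therefore holds for any effect measure with this property, such as the ratio $a/b$ of positive outcomes.
\end{remark}

\subsection{Computing the Value}\label{sec:lp}

For moderate $k$, or for favorable marginals, it is better to solve the game directly. Depth is concave in $\eta$, so the adversary minimizes a concave function over a polytope that can have exponentially many vertices. However, once the median is fixed, the payoff is linear. For a distribution $\sigma$ on $\cE$ and for $M,e\in\cE$, define
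\[
c_{M,\sigma}(e)=\frac{\sigma(M)}2+\sum_{e\le r<M}\sigma(r)+\sum_{M<r\le e}\sigma(r).
\]
This is linear in $\sigma$. Dualizing one transportation problem for each $M$ gives the program in Figure~\ref{fig:lp}, whose variables are $z$, $\sigma$, and the functions $f_M,g_M$ on $S$.

\begin{figure}[!h]
\begin{align*}
\text{maximize}\quad&z\\
\text{subject to}\quad&\textstyle\sum_xf_M(x)\eta_a(x)+\sum_yg_M(y)\eta_b(y)\ge z&&\forall M\in\cE\\
&f_M(x)+g_M(y)\le c_{M,\sigma}(x-y)&&\forall M\in\cE,\ x,y\in S\\
&\textstyle\sum_r\sigma(r)=1,\qquad\sigma\ge0
\end{align*}
\caption{Linear program for the value and an optimal distribution of guesses}\label{fig:lp}
\end{figure}

\begin{theorem}\label{thm:lp}
The program in Figure~\ref{fig:lp} has $O(k^3)$ variables and $O(k^4)$ constraints. Its optimum is $v(\eta_a,\eta_b)$, and an optimal $\sigma$ attains this value in the game. Consider the algorithm that solves the program for $\rho_a,\rho_b$ and outputs a sample from the optimal $\sigma$. On every input, with $\eta=\eta^{\ba,\bb}$, its expected depth is at least $v(\eta_a,\eta_b)-O(\sqrt{k/n})$.
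\end{theorem}
\begin{proof}
The size bounds follow from $|\cE|\le k^2$. For every $M\in\cE$ and every $\eta$,
\[
\E_\eta[c_{M,\sigma}(D)]=\frac{\sigma(M)}2+\sum_{r<M}\sigma(r)\Pr[D\le r]+\sum_{r>M}\sigma(r)\Pr[D\ge r]\ge\E_{r\sim\sigma}[\dep(r,\eta)].
\]
By Proposition~\ref{prop:basic}(a), equality holds when $M$ is a median of $\eta$. So $\sigma$ guarantees $z$ if and only if $\min_{\eta\in\cJ(\eta_a,\eta_b)}\E_\eta[c_{M,\sigma}(D)]\ge z$ for all $M$. By linear programming duality, this holds if and only if there are $f_M,g_M$ that satisfy the constraints.

For the last claim, note that depth is $1$-Lipschitz in $\eta$ with respect to total variation. By Proposition~\ref{prop:basic}(d), the guarantee of any fixed $\sigma$ therefore changes by at most $\tau$ when we pass between $(\eta_a,\eta_b)$ and $(\rho_a,\rho_b)$. Given the assignment, the output thus has expected depth at least $v(\rho_a,\rho_b)-\tau\ge v(\eta_a,\eta_b)-2\tau$. Now apply \eqref{eq:sampling}.
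\end{proof}

\section{Conclusion}

An estimate of the MTE can be much deeper on average than any algorithm can certify. With $k$ outcome values, the worst-case expected depth is of order $1/\sqrt k$, while the certified depth is of order $1/k$. We determined the leading constant for equally spaced outcomes and for the worst spacing, and gave an optimal rule for each pair of marginals.

We have not optimized the remainder $k^{-3/5}$ in Theorem~\ref{thm:main-general}, and we do not know whether it can be reduced to $1/k$. It would also be interesting to find the limit of $\sqrt k\,V_n(\POk)$ when $n/k$ tends to a constant, and the corresponding law for contrasts of three or more treatments.

\end{document}
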